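# THE LAST-ITERATE EXPONENT OF A SELF-ADAPTIVE METHOD OF KRASNOSEL'SKII-MANN TYPE IS EXPONENTIALLY SMALL IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the decay of infeasibility in Anh's Krasnosel'skii-Mann type method with a regularized self-adaptive step size, for consistent multiple-sets split feasibility problems and under her parameter conditions. The best of the first $N$ iterates has infeasibility $O(N^{-1/6})$, and this order is sharp. If the domain space has dimension $n$, the last iterate has infeasibility $O(N^{-\theta})$ with $\theta=9^{-18n-2}$, without any regularity assumption on the sets. Conversely, take two sets in each space, with equal weights when projections are averaged. For every $n\ge4$ and every admissible choice of parameters, constant ones included, we construct a problem in $\mathbb R^n$ on which no exponent larger than $\frac38(2/3)^{\lfloor n/2\rfloor}$ is valid. Hence the optimal last-iterate exponent in this setting is $e^{-\Theta(n)}$. In $\ell^2$ no positive exponent is valid.

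**Key words:** Multiple-sets split feasibility problem, self-adaptive step size, last iterate, lower bound.

**AMS Mathematics classification:** 47J25, 65K05, 90C25.

## 1. Introduction

Let $A$ be a bounded linear mapping between real Hilbert spaces $H_1$ and $H_2$, and let $C_1,\dots,C_p\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$ be closed and convex. The multiple-sets split feasibility problem (MSSFP) asks for a point of
$$\Gamma=\{x\in\cap_i C_i:\ Ax\in\cap_j Q_j\}. \tag{1.1}$$
We always suppose that $\Gamma\ne\emptyset$, and we measure infeasibility by
$$\Delta(x)=\max\{\Delta_C(x),\Delta_Q(x)\},\qquad \Delta_C(x)=\max_i d(x,C_i),\qquad \Delta_Q(x)=\max_j d(Ax,Q_j).$$

Censor et al. [5] applied the projection-gradient method to a weighted sum of the squared distances. With a suitable fixed step, the standard estimate [3] gives $\Delta(x^k)=O(k^{-1/2})$ in any dimension, but the step depends on $\|A\|$. López et al. [10] introduced a self-adaptive step that avoids this norm. Buong [4] grouped the projections into two mappings:

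**(c)** $P_1$ is $P_{C_p}\cdots P_{C_1}$ or $\sum_i\alpha_iP_{C_i}$, and $P_2$ is $P_{Q_r}\cdots P_{Q_1}$ or $\sum_j\beta_jP_{Q_j}$, where each family of weights is positive and sums to one.

Anh [1] combined these ideas in the method
$$x^{k+1}=x^k-\gamma_k\big[(I-P_1)x^k+\tau_ku^k\big],\qquad u^k=A^*(I-P_2)Ax^k, \tag{1.2}$$
$$\tau_k=\frac{\rho_kf(x^k)}{(\|u^k\|+\lambda_k)^2},\qquad f(x)=\frac12\|(I-P_2)Ax\|^2, \tag{1.3}$$
under the conditions

**(γ)** $0<\inf\gamma_k\le\sup\gamma_k<(p+1)/(2p)$;

**(ρ)** $0<\inf\rho_k\le\sup\rho_k<(r+1)/r$;

**(λ)** $0<\inf\lambda_k\le\sup\lambda_k<\infty$.

Theorem 3.1 of [1] states that $\{x^k\}$ converges weakly to a point of $\Gamma$ in all four cases of (c). Its proof shows that $\Delta(x^k)\to0$, but gives no rate.

Rates are known for related methods. Wang et al. [13] obtained linear convergence of CQ algorithms under bounded linear regularity. Without regularity, Reich and Zalas [11] proved dimension-free rates for cyclic projections: $o(k^{-1/2})$ for subspaces and $o(k^{-1/4})$ for convex sets. Attia et al. [2] obtained dimension-free power rates for the last iterate of stochastic gradient descent when the losses have a common minimizer. For subgradient methods, Liu and Lu [9] found a lower bound that grows logarithmically with the dimension. We know of no earlier rate, or lower bound, for (1.2)-(1.3).

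In this paper, we determine how far the statement $\Delta(x^k)\to0$ can be improved. A power rate always holds in $\mathbb R^n$. However, already for $p=r=2$, the optimal exponent lies between two exponentially small functions of $n$, whatever admissible parameters are used.

The cause is specific to (1.3). Condition (λ) makes $\tau_k$ comparable to $f(x^k)$. When $r\ge2$, cancellation in $I-P_2$ allows $f$ to lie anywhere between $\Delta_Q^4$ and $\Delta_Q^2$. We use this freedom to build a cycle that raises the infeasibility from $t$ to almost $t^{2/3}$ and uses two new coordinates. A geometric lemma shows that $\mathbb R^n$ has room for only $O(n)$ increases of this kind.

Two ideas are borrowed. The use of earlier iterates as reference points comes from Shamir and Zhang [12] and Zamani and Glineur [14]. Passing mass from one coordinate to the next is familiar from the examples of Hundal [7] and Kopecká and Paszkiewicz [8].

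Section 2 contains three lemmas. In Section 3 we state the results and prove the upper bounds. The examples are constructed in Section 4.

## 2. Preliminaries

The first lemma collects known estimates; compare [1, 11].

**Lemma 2.1** *Let $P$ be the product, or a convex combination with positive weights, of the projections onto closed convex sets $D_1,\dots,D_m$. Put $V=I-P$ and $\delta(x)=\max_i d(x,D_i)$. Then:*

*(i) $\langle Vx-Vz,x-z\rangle\ge\frac{m+1}{2m}\|Vx-Vz\|^2$ for all $x,z$;*

*(ii) $\|Vx\|\le m\,\delta(x)$;*

*(iii) $\langle Vx,x-z\rangle\ge c\,\delta(x)^2$ for $z\in\cap_iD_i$, where $c>0$ depends only on $m$ and the weights.*

*Proof.* A product of $m$ projections is $m/(m+1)$-averaged [6], and a convex combination is firmly nonexpansive. This gives (i). Part (ii) follows from the triangle inequality and nonexpansivity.

For a convex combination, (iii) follows from $\langle x-P_{D_i}x,x-z\rangle\ge d(x,D_i)^2$. For a product, put $x_0=x$ and $x_i=P_{D_i}x_{i-1}$. Then
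$$2\langle Vx,x-z\rangle\ge\|x-z\|^2-\|Px-z\|^2\ge\sum_i\|x_i-x_{i-1}\|^2\ge\delta(x)^2/m.\qquad\square$$

The next lemma is the source of the dependence on the dimension. The vertices of a regular simplex show that its linear order is optimal.

**Lemma 2.2** *Let $y_1,\dots,y_M$ be distinct points of $\mathbb R^n$ such that*
$$\|y_{l+1}-y_i\|\le\|y_l-y_i\|\qquad(1\le i<l<M). \tag{2.1}$$
*Then $M\le18n+1$.*

*Proof.* Translate so that $y_M=0$, and put $d_l=y_{l+1}-y_l$. By (2.1), we have $\|y_i\|\le\|y_l-y_i\|\le\|d_i\|$ for $i<l\le M$. Consequently,
$$\|y_i\|\le\|d_i\|,\qquad 2\langle y_i,y_l\rangle\le\|y_l\|^2\ \ (i<l),\qquad \|d_{i+1}\|\le2\|d_i\|. \tag{2.2}$$
For $i<l<M$, let $b_{li}=\|y_l-y_i\|^2-\|y_{l+1}-y_i\|^2\ge0$. We claim that
$$\Sigma_i:=\sum_{i<l<M}\frac{b_{li}^2}{\|d_l\|^2}\le6\|d_i\|^2. \tag{2.3}$$

Fix $i$, and let all sums run over $i<l<M$. Put
$$\mu_l=b_{li}/\|d_l\|^2,\qquad m_l=\max_{i<j\le l}\mu_j,\qquad m_i=0,\qquad \varepsilon_l=m_l-m_{l-1}.$$
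If $\varepsilon_l>0$, then $m_l=\mu_l$. Hence $0\le\varepsilon_l\le\mu_l$ and $\varepsilon_lm_l\le\mu_l^2$.

Let $F_l=\|y_l\|^2-2\langle y_l,y_i\rangle$, so that $b_{li}=F_l-F_{l+1}$ and $F_M=0$. With $v=\sum\varepsilon_ly_l$, summation by parts gives
$$\Sigma_i\le\sum m_l(F_l-F_{l+1})=\sum\varepsilon_lF_l=\sum\varepsilon_l\|y_l\|^2-2\langle v,y_i\rangle .$$
By (2.2),
$$\sum\varepsilon_l\|y_l\|^2\le\sum b_{li}=F_{i+1}\le\|d_i\|^2,\qquad \|v\|^2\le\sum\varepsilon_l(\varepsilon_l+m_{l-1})\|y_l\|^2\le\Sigma_i .$$
Thus $\Sigma_i\le\|d_i\|^2+2\|d_i\|\sqrt{\Sigma_i}$, which implies (2.3).

For $l\ge i+2$ we have $2\langle d_l,d_i\rangle=b_{l,i+1}-b_{li}$, a difference of nonnegative numbers. So the unit vectors $\hat d_l=d_l/\|d_l\|$ satisfy
$$\sum_{l>i}\langle\hat d_l,\hat d_i\rangle^2\le1+\frac{\Sigma_i+\Sigma_{i+1}}{4\|d_i\|^2}\le\frac{17}2 .$$
Their Gram matrix $G$ has rank at most $n$, trace $M-1$, and $\operatorname{tr}G^2\le18(M-1)$. The standard inequality $(\operatorname{tr}G)^2\le n\operatorname{tr}G^2$ gives $M-1\le18n$. $\square$

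Let $E$ be a Hilbert space and $0<L\le1$. Denote by $\mathcal F_L$ the class of convex $L$-Lipschitz functions $\psi:E\to[0,\infty)$ with $\psi(0)=0$. For $\psi\in\mathcal F_L$, let $x_\psi$ be the minimizer of $y\mapsto\|y-x\|^2+\psi(y)^2$, and put $G_\psi x=x-x_\psi$.

**Lemma 2.3** *For $\psi,\tilde\psi\in\mathcal F_L$ we have:*

*(i) the projection of $(x,0)$ onto $\operatorname{epi}\psi$ is $(x_\psi,\psi(x_\psi))$, and $G_\psi x\in\psi(x_\psi)\,\partial\psi(x_\psi)$;*

*(ii) $\|x_\psi\|\le\|x\|$ and $\|G_\psi x\|\le\min\{\psi(x),L^2\|x\|\}$;*

*(iii) if $|\psi-\tilde\psi|\le\varepsilon$ on the unit ball, then $\|x_\psi-x_{\tilde\psi}\|^2\le2\varepsilon$ for $\|x\|\le1$.*

*Proof.* Part (i) follows from the definition and the optimality condition. The proximal mapping $x\mapsto x_\psi$ is nonexpansive and fixes $0$. Together with (i) and comparison with $y=x$, this gives (ii). For (iii), add the strong convexity inequalities at the two minimizers, and use $|\psi^2-\tilde\psi^2|\le2\varepsilon$ on the unit ball. $\square$

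## 3. Main Results

**Theorem 3.1** *Let $\Gamma\ne\emptyset$, and let $\{x^k\}$ be given by (1.2)-(1.3) under (c), (γ), (ρ) and (λ).*

*(i) In arbitrary Hilbert spaces, $\|x^k-z\|$ is nonincreasing for each $z\in\Gamma$, and $\sum_k\Delta(x^k)^6\le C$. In particular, $\min_{k\le N}\Delta(x^k)\le CN^{-1/6}$.*

*(ii) If $\dim H_1=n<\infty$, then for all $N\ge1$,*
$$\Delta(x^N)\le C\Big(\min_{k\le N}\Delta(x^k)\Big)^{9^{-18n-1}}\quad\text{and}\quad\Delta(x^N)\le CN^{-9^{-18n-2}}.$$

*The constant $C$ depends only on $p$, $r$, the weights, the bounds in (γ), (ρ), (λ), and upper bounds for $\|A\|$ and $d(x^1,\Gamma)$.*

*Proof.* The letters $c,C$ denote positive constants with the stated dependence. Put $v^k=(I-P_1)x^k$, $w^k=(I-P_2)Ax^k$ and $\Delta_k=\Delta(x^k)$. Since $\gamma_k<1$ and $\tau_k\|u^k\|^2\le\rho_k\|w^k\|^2/2$, every $z\in H_1$ satisfies
$$\begin{aligned}\|x^{k+1}-z\|^2\le\|x^k-z\|^2&-2\gamma_k\big[\langle v^k,x^k-z\rangle-\gamma_k\|v^k\|^2\big]\\&-2\gamma_k\tau_k\big[\langle w^k,Ax^k-Az\rangle-\tfrac{\rho_k}2\|w^k\|^2\big].\end{aligned} \tag{3.1}$$

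First, let $z\in\Gamma$. By Lemma 2.1(i), (γ) and (ρ), each bracket is at least a fixed positive multiple of its first term. By Lemma 2.1(iii), the brackets are therefore at least $c\Delta_C(x^k)^2$ and $c\Delta_Q(x^k)^2$, respectively. Thus $\|x^k-z\|$ is nonincreasing.

Taking $z=P_\Gamma x^1$, we see that $\|x^k-z\|$, $\Delta_k$, $\|v^k\|$, $\|w^k\|$ and $\|u^k\|$ are at most $C$. Lemma 2.1(iii), the Cauchy-Schwarz inequality and (1.3) now give
$$\|v^k\|\ge c\Delta_C(x^k)^2,\qquad\|w^k\|\ge c\Delta_Q(x^k)^2,\qquad c\|w^k\|^2\le\tau_k\le C. \tag{3.2}$$
Hence $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-c\Delta_k^6$, and (i) follows.

Next, let $z=x^i$ be any iterate. By Lemma 2.1(i) and (ii), the two brackets in (3.1) are at least $c\|v^k\|^2-C\Delta_i$ and $c\|w^k\|^2-C\Delta_i$. With (3.2), this yields
$$\|x^{k+1}-x^i\|^2\le\|x^k-x^i\|^2-c\Delta_k^8+C\Delta_i .$$
Also, $\Delta$ is Lipschitz continuous and $\|x^{k+1}-x^k\|\le C\Delta_k$. So there is a constant $K\ge2$ such that, for all $i$ and $k$,
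$$\Delta_k\le K,\qquad\Delta_{k+1}\le K\Delta_k,\qquad\Delta_i\le\Delta_k^8/K\ \Longrightarrow\ \|x^{k+1}-x^i\|\le\|x^k-x^i\|. \tag{3.3}$$

We may assume that $\Delta_N>0$. Put $M=18n+2$, $\eta=K^{-10}\Delta_N$, and $\eta_j=\eta^{9^{M-j}}$ for $1\le j\le M$. Since $\eta_j\le K^{-9}$,
$$\eta_{j-1}=\eta_j^9\le(\eta_j/K)^8/K .$$

Suppose that $\min_{k\le N}\Delta_k\le\eta_1$. Let $k_j$ be the last index $k\le N$ with $\Delta_k\le\eta_j$. Then $k_j<N$, and (3.3) shows that $\Delta_k>\eta_j/K$ for $k_j\le k\le N$. Therefore $k_1<\dots<k_M$, and the points $y_j=x^{k_j}$ are distinct.

If $i<j$ and $k_j\le k\le N$, then $\Delta(y_i)\le\eta_{j-1}\le\Delta_k^8/K$. By (3.3), the points $y_j$ satisfy (2.1), which contradicts Lemma 2.2.

Hence $\min_{k\le N}\Delta_k>\eta_1$. This is the first inequality in (ii), and the second follows from it and (i). $\square$

**Theorem 3.2** *Let $p=r=2$, and fix any case of (c), with weights $1/2$ in the convex combinations. Fix any sequences satisfying (γ), (ρ) and (λ). There are problems (1.1), with $\|A\|=\sqrt2$ and starting points satisfying $d(x^1,\Gamma)\le1$, that have the following properties.*

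*(i) For each $n\ge4$, there is one with $H_1=\mathbb R^n$ and $H_2=\mathbb R^{2n}$ such that*
$$\limsup_{k\to\infty}k^\theta\Delta(x^k)=\infty\qquad\text{for every }\theta>\tfrac38(2/3)^{\lfloor n/2\rfloor}.$$

*(ii) There is one with $H_1$ and $H_2$ isometric to $\ell^2$ for which this holds for every $\theta>0$.*

*(iii) For each $N$, there is one with $H_1=\mathbb R^2$ and $H_2=\mathbb R^4$ such that $\min_{k\le N}\Delta(x^k)\ge cN^{-1/6}$, where $c>0$ does not depend on $N$.*

The proof is given in Section 4. Together, the two theorems give the following result.

**Corollary 3.3** *In the setting of Theorem 3.2, let $\theta^*(n)$ be the supremum of all $\theta$ such that $\Delta(x^k)=O(k^{-\theta})$ for every consistent problem with $\dim H_1=n$ and every starting point. Then, for $n\ge4$,*
$$9^{-18n-2}\le\theta^*(n)\le\tfrac38(2/3)^{\lfloor n/2\rfloor}.$$

**Remarks**

1. Already in $\mathbb R^6$ we have $\theta^*(6)\le1/9$, whereas the best iterate has exponent $1/6$. Storing the least infeasible iterate thus gives a guarantee that no admissible choice of parameters can give for the last one.

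2. The first inequality of Theorem 3.1(ii) was deduced from (3.3) alone. It therefore holds for any sequence in $\mathbb R^n$ with these three properties.

## 4. Construction of the Examples

### 4.1. A recursion with three convex functions

Let $\psi_1,\psi_2,\psi_3\in\mathcal F_L$ and write $G_i=G_{\psi_i}$. Set
$$H_1=E\times\mathbb R,\qquad H_2=H_1\times H_1,\qquad A(x,s)=((x,0),(x,0)),$$
$$C_1=\operatorname{epi}\psi_1,\qquad Q_1=\operatorname{epi}\psi_2\times\operatorname{epi}\psi_3 .$$
Let $\sigma(x,s)=(x,-s)$. The remaining two sets depend on the case of (c):

- $C_2=E\times\{0\}$ if $P_1$ is a product, and $C_2=\sigma(C_1)$ if it is an average;
- $Q_2=(E\times\{0\})\times H_1$ if $P_2$ is a product, and $Q_2=\sigma(\operatorname{epi}\psi_2)\times\operatorname{epi}\psi_3$ if it is an average.

In every case $0\in\Gamma$, and Lemma 2.3(i) gives
$$(I-P_1)(x,0)=(G_1x,0),\qquad(I-P_2)A(x,0)=\big((G_2x,0),(G_3x,-\psi_3(x_{\psi_3}))\big).$$
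The height $\psi_2(x_{\psi_2})$ has cancelled in the second formula, while the height $\psi_3(x_{\psi_3})$ has not.

We start in the unit ball of $E\times\{0\}$, which we identify with $E$. The method becomes
$$x^{k+1}=x^k-\gamma_k\big[G_1x^k+\tau_k(G_2x^k+G_3x^k)\big]. \tag{4.1}$$
By Theorem 3.1(i), $\|x^k\|$ is nonincreasing. In particular $\|u^k\|\le2$, so
$$\tau_k\asymp\|G_2x^k\|^2+\|G_3x^k\|^2+\psi_3\big((x^k)_{\psi_3}\big)^2, \tag{4.2}$$
with constants depending only on the bounds in (ρ) and (λ). Moreover,
$$\Delta(x)\ge d\big((x,0),\operatorname{epi}\psi_2\big)\ge\psi_2(x)/2. \tag{4.3}$$

### 4.2. One rise of the infeasibility

Fix an integer $J\ge1$, a radius $0<R\le1$, and orthonormal vectors $e_1,\dots,e_{2J+1}\in E$. For $1\le i\le2J$, put
$$g_i=e_i-e_{i+1},\qquad X_i(x)=\sum_{l=i+1}^{2J+1}\langle x,e_l\rangle .$$
Let $b_j=100^{-j}R$ and $M=20J\cdot100^J$. Define the affine functions
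$$\begin{aligned}a_j(x)&=\langle g_{2j-1},x\rangle-6b_j &&(1\le j\le J),\\ q_j(x)&=\langle g_{2j},x\rangle-b_j/2&&(1\le j\le J),\\ s_j(x)&=X_{2j-1}(x)+X_{2j}(x)-MX_{2j+1}(x)-b_j&&(1\le j<J).\end{aligned}$$
All of them are negative at $0$.

Choose $\omega\in(2/3,1)$ and $\nu\in(1+3\omega/2,\,3\omega)$, and note that $\nu>2$. For small $t>0$, put
$$\kappa_j=t^{\omega^j}\ \ (j\ge0),\qquad\chi_j=\kappa_{j-1}^{\nu},\qquad\xi_j=\kappa_j^{3\omega/2}\ \ (j\ge1).$$
As $t\to0$, all these numbers tend to zero. In each of the three families, every term is $o(1)$ times the next one. Furthermore,
$$\kappa_j^3=o(\chi_j),\quad\kappa_j^2\le\xi_j=o(\kappa_j),\quad\chi_{j+1}=o(\xi_j\kappa_j),\quad\xi_j^2=o(\chi_{j+1}). \tag{4.4}$$
Finally, set
$$\psi_1=\max_j\{0,\sqrt{\chi_j}\,a_j\},\qquad\psi_2=\max_j\{0,\sqrt{\kappa_j}\,q_j\},\qquad\psi_3=\max_j\{0,\sqrt{\xi_j}\,s_j\}, \tag{4.5}$$
where $\psi_3=0$ if $J=1$. These functions belong to $\mathcal F_L$ for small $t$.

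Informally, a cycle has three phases. First, descent along $a_j$ raises $q_j$ while $\tau_k$ is too small to resist. Next, $s_j$ becomes positive and enlarges $\tau_k$, so that descent along $q_j$ raises $a_{j+1}$. Last, descent along $a_{j+1}$ switches $s_j$ off.

**Lemma 4.1** *There are $\delta,c>0$ such that the following holds for all sufficiently small $t$. If a sequence satisfies (4.1) with the functions (4.5) from some index $k_0$ on, and*
$$\|x^{k_0}\|\le R,\qquad\|x^{k_0}-Re_1\|\le\delta,$$
*then $\psi_2(x^k)\ge ct^{\omega^J/2}$ for some $k\ge k_0+ct^{-\nu}$. The constants and the threshold for $t$ do not depend on $k_0$ or $x^{k_0}$.*

*Proof.* Constants may depend on $J$, $R$ and the parameter bounds, but not on $t$. Put $\eta=b_J/1000$. Choose $\delta$ so small that each of $a_j,q_j,s_j,X_i$ varies by at most $\eta$ over a distance $3\delta$.

Write any of the functions (4.5) as $\psi=\max_j\{0,\sqrt{\mu_j}\,h_j\}$, and let $\|x\|\le R$. By Lemma 2.3(i) and the subdifferential formula for a maximum,
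$$G_\psi x=\sum_jm_j\nabla h_j,\qquad m_j\ge0,$$
with the following properties for small $t$.

- **(a)** If $h_j(x_\psi)\le0$, then $m_j=0$.
- **(b)** If $h_l(x_\psi)\le0$ for all $l>j$, then $\psi(x_\psi)\le C\sqrt{\mu_j}$ and $\sum_lm_l\le C\mu_j$.
- **(c)** If, in addition, $h_j(x_\psi)\ge\eta$, then $j$ is the only maximizing index, and $G_\psi x=\mu_jh_j(x_\psi)\nabla h_j$.

Consequently, for $k\ge k_0$,
$$x^k=Re_1-\sum_{i=1}^{2J}T_i^kg_i+\zeta^k,\qquad\zeta^{k+1}=\zeta^k-\gamma_k\tau_kG_3x^k .$$
Here $\|\zeta^{k_0}\|\le\delta$. Each $T_i^k$ starts at $0$ and is nondecreasing in $k$, with increments that are uniformly $o(1)$.

We omit $k$ and write $U_j=T_{2j-1}$, $V_j=T_{2j}$, $V_0=R$ and $U_{J+1}=0$. Below, the values of $a_j,q_j,s_j$ are taken at the proximal point of $x^k$ for $\psi_1,\psi_2,\psi_3$, respectively. For small $t$, these points lie within $\delta$ of $x^k$. Hence, as long as $\|\zeta\|\le2\delta$, the following formulas hold with error at most $\eta$, both there and at $x^k$:
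$$\begin{aligned}a_j&\approx V_{j-1}-2U_j+V_j-6b_j,\\ q_j&\approx U_j-2V_j+U_{j+1}-b_j/2,\\ s_j&\approx U_j+V_j-MU_{j+1}-b_j .\end{aligned} \tag{4.6}$$

We record two consequences.

- If $U_{i+1}\ge b_{i+1}/4$, then $s_i\le2\sqrt{2J}\,R-M(U_{i+1}-\eta)-b_i<0$.
- If $U_{j+1}\le b_{j+1}/4$ and $T_i=0$ for $i\ge2j+2$, then $q_l,s_l<0$ for $l>j$ and $a_l<0$ for $l>j+1$. By (a), those $T_i$ remain zero at the next index.

The second statement will apply throughout the three phases below.

We show by induction on $j\le J$ that the sequence reaches a state in which
$$\begin{gathered}V_{j-1}\ge12b_j,\qquad U_j\le b_j/2,\qquad T_i=0\ \ (i\ge2j),\\ U_i\ge b_i/4\ \ (2\le i\le j),\qquad\|\zeta\|\le\delta+o(1).\end{gathered} \tag{4.7}$$
For $j=1$, this holds at $k_0$. Assume (4.7) for some $j$. In each phase we work under provisional bounds. Summing the resulting estimates shows that, for small $t$, those bounds persist until the phase ends.

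*Phase 1: while $U_j<0.98b_j$.* The provisional bounds are $V_j\le\eta$ and $U_{j+1}=0$. By (4.6), we have $a_j\ge\eta$, $a_{j+1}<0$ and $s_j<0$. The earlier $s_i$ are negative by (4.7). Thus $U_{j+1}$ stays zero, $\zeta$ is constant, and $\tau_k\le C\kappa_j^2$ by (b) and (4.2).

At each step, $U_j$ increases by an amount comparable to $\chi_j$, while $V_j$ increases by at most $C\kappa_j^3$. Hence the phase ends, and $V_j=o(1)$ throughout it by (4.4). For $j=1$, the phase takes at least $c/\chi_1=ct^{-\nu}$ steps.

At the end of the phase, $q_j(x^k)\ge b_j/4$. If $j=J$, this gives $\psi_2(x^k)\ge c\sqrt{\kappa_J}$ and proves the lemma. Let now $j<J$.

*Phase 2: while $V_j<0.12b_j$.* The provisional bounds are $MU_{j+1}\le\eta$ and $\|\zeta\|\le2\delta$. Since $U_j\ge0.98b_j$, we have $q_j\ge\eta$. By (c) and (4.2), $V_j$ increases at each step by at least $c\tau_k\kappa_j\ge c\kappa_j^3$. By (b), $\zeta$ moves by at most $C\tau_k\xi_j$, which is $o(1)$ times that increment.

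The quantity $U_{j+1}$ increases by at most $C\chi_{j+1}$, and only if $a_{j+1}>0$. In that case $V_j\ge0.06b_j-\eta$, so
$$s_j\ge0.04b_j-3\eta\ge\eta .$$
Then $\tau_k\ge c\xi_j$, and $V_j$ increases by at least $c\xi_j\kappa_j$. By (4.4), the increment of $U_{j+1}$ is also $o(1)$ times that of $V_j$.

Hence the phase ends, and the total changes of $U_{j+1}$ and $\zeta$ are $o(1)$.

*Phase 3: while $U_{j+1}<b_{j+1}/4$.* The provisional bound is $\|\zeta\|\le2\delta$. Now $V_j\ge12b_{j+1}$, so $a_{j+1}\ge\eta$. Thus $U_{j+1}$ increases by at least $c\chi_{j+1}$ at each step.

By (b), (4.2) and (4.4), we have $\tau_k\le C\xi_j$. So $\zeta$ moves by at most $C\xi_j^2=o(\chi_{j+1})$ per step. The phase therefore ends with a total change $o(1)$ in $\zeta$, and (4.7) then holds for $j+1$. $\square$

Since $\nu>2$, the index supplied by Lemma 4.1 satisfies
$$k^\theta\psi_2(x^k)\to\infty\quad\text{as }t\to0,\qquad\text{whenever }\theta>\omega^J/4. \tag{4.8}$$

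### 4.3. Proof of Theorem 3.2

For (iii), take $E=\mathbb R$, $x^1=1$, $\psi_1=\psi_3=0$ and $\psi_2(x)=\mu\max\{x,0\}$. By Lemma 2.3(ii) and (4.2), each step has length at most $C\mu^6$. If $\mu=c_0N^{-1/6}$ with $c_0$ small, then $x^k\ge1/2$ for $k\le N$. Hence $\Delta(x^k)\ge\mu/4$ by (4.3).

For (i) and (ii), we place infinitely many rises in one problem. We use the following data.

- For (i): $E=\mathbb R^{n-1}$, $J_m=\lfloor n/2\rfloor-1$, and $\theta_m$ strictly decreasing to $\frac14(2/3)^{J_m}=\frac38(2/3)^{\lfloor n/2\rfloor}$.
- For (ii): $E=\ell^2$, $J_m=m$, and $\theta_m=(2/3)^m$.

In both cases $\theta_m>\frac14(2/3)^{J_m}$.

Fix a unit vector $x^1$. By Lemma 2.3(ii) and (4.2), we can fix $L\le1$ so small that every step of (4.1) has length at most $\|x^k\|/2$. In particular, no iterate equals $0$.

We construct triples $\Psi^m=(\psi_1^m,\psi_2^m,\psi_3^m)$ in $\mathcal F_L$. Each function will be the maximum of $0$ and finitely many $L$-Lipschitz *pieces*. Pieces are affine, except that $\psi_1^m$ also has radial pieces $\mu(\|x\|-R')$ with $\mu,R'>0$. We require two properties.

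1. One radial piece has radius $R_m$, and all other pieces are negative on the closed ball $B(0,R_m)$.
2. There are $k_1<\dots<k_m$ such that the iterates for $\Psi^m$ satisfy
$$k_l^{\theta_l}\psi_2^m(x^{k_l})>l\qquad(1\le l\le m). \tag{4.9}$$

Start with $\psi_1^0=L\max\{0,\|x\|-1/2\}$ and $\psi_2^0=\psi_3^0=0$.

By Lemma 2.3(iii) and (λ), each iterate depends continuously on the triple, in the uniform norm on the unit ball. So there is $\varepsilon_m>0$ such that (4.9) persists for every triple in $\mathcal F_L$ within $\varepsilon_m$ of $\Psi^m$. All pieces added after stage $m$ will be at most $\varepsilon_m$ on the unit ball.

*Adding a rise.* The iterates for $\Psi^m$ lie in a finite-dimensional subspace. By [1, Theorem 3.1], they converge to a solution $\bar x$, and $\|\bar x\|\le R_m$. Moreover $\bar x\ne0$. Otherwise they would enter $B(0,R_m)$, where all steps vanish, and some iterate would equal $0$.

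Apply Section 4.2 with
$$R=\|\bar x\|,\qquad e_1=\bar x/R,\qquad J=J_{m+1},\qquad\omega^J/4<\theta_{m+1}.$$
Add the pieces in (4.5) to $\Psi^m$. Denote the resulting triple by $\tilde\Psi$ and its iterates by $\tilde x^k$. We claim that, for small $t$, some iterate satisfies
$$\|\tilde x^k\|\le R,\qquad\|\tilde x^k-Re_1\|\le\delta. \tag{4.10}$$

Choose $\delta'\le\min\{\delta/2,R/100\}$, independently of $t$, with the following property. On $B(\bar x,2\delta')$ the new function $a_1$ is bounded below by a positive constant, and all other pieces are negative, except possibly the radial piece of radius $R_m$.

Let $\|x-\bar x\|\le\delta'$ and let $t$ be small. Then $\tilde\psi_2(x)=\tilde\psi_3(x)=0$ and $\tilde\psi_1(x)\le\delta'$. By Lemma 2.3, the proximal point $x'$ for $\tilde\psi_1$ lies in $B(\bar x,2\delta')$, and $x-x'$ is a nonnegative combination of $g_1$ and $x'$. Both vectors make an angle less than $\pi/3$ with $x$.

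A step from $x$ of length $\ell\le\delta'$ therefore decreases the norm by at least $\ell/3$. For fixed $t$, the length $\ell$ is also bounded below. Indeed, $\tilde\psi_1(x')\ge\sqrt{\chi_1}\,a_1(x')$, and the gradients of both possible active pieces have $e_1$-components bounded away from zero.

By continuity, there is an index $k_0$, independent of $t$, with $\|\tilde x^{k_0}-\bar x\|\le\delta'/4$ for all small $t$. As long as the later iterates have norm greater than $R$, their path from $\tilde x^{k_0}$ has length less than $3\delta'/4$. They thus remain in $B(\bar x,\delta')$. After finitely many steps they enter $B(0,R)$, at a point within $2\delta'$ of $\bar x$. This proves (4.10).

From that index on, the iterates and their proximal points stay in $B(0,R)$, where the old functions vanish. Hence they follow (4.1) with the functions (4.5) alone. By Lemma 4.1 and (4.8), a sufficiently small $t$ gives $k_{m+1}>k_m$ such that (4.9) holds for $\tilde\Psi$ and all $l\le m+1$.

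Now choose $R_{m+1}<R$ so that all existing pieces are negative on $B(0,R_{m+1})$. Add the piece $\mu(\|x\|-R_{m+1})$ to $\tilde\psi_1$, with $\mu>0$ so small that these inequalities persist. This defines $\Psi^{m+1}$.

*Passing to the limit.* The functions $\psi_i=\sup_m\psi_i^m$ belong to $\mathcal F_L$. For every $m$, they are within $\varepsilon_m$ of $\psi_i^m$ on the unit ball. The corresponding problem therefore satisfies all the inequalities (4.9). By (4.3),
$$k_l^{\theta_l}\Delta(x^{k_l})>l/2\qquad(l\ge1).$$
Since $\theta_l$ decreases to the threshold stated in (i), respectively (ii), the theorem follows. $\square$

## 5. Conclusions

For the method (1.2)-(1.3), the limit $\Delta(x^k)\to0$ can be improved to a power rate in every finite dimension, with no regularity assumption. With two sets in each space, the optimal exponent for the last iterate is $e^{-\Theta(n)}$, while the sharp exponent for the best iterate is $1/6$. We have not determined the base of this exponential. The steepest-descent variant in [1] is not covered by our results.
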